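# Which Attacks on a Correlated Equilibrium Survive a Public Coin?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mediator of a correlated equilibrium sends direct recommendations, an adversary who compromises it can impose any distribution of play. We ask which attacks remain if the players, still unable to communicate, decode their messages using trusted public random strings (coins). We require that an honest mediator reproduce the equilibrium and its beliefs exactly. For equilibria with rational probabilities, we answer the question up to an arbitrarily small error. With one coin, if every pair of players has connected joint support, the unavoidable attacks are the mixtures of *splices*, which glue honest samples along a tree. With two or more coins, if the support is connected, they are the mixtures of *forks*, which give independent honest samples to separate groups of players. In the latter case, with messages delivered before play, a victim's minimax loss before detection is bounded independently of the horizon at every positive false alarm probability. We find its leading constant whenever it diverges as that probability vanishes.

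## 1 Introduction

A correlated equilibrium (CE) is a distribution over action profiles from which no player wishes to deviate after learning only her own component (Aumann 1987). It is usually put into effect by a mediator, such as a navigation server, that samples a profile and tells each player what to do. By the revelation principle, nothing is lost by using such direct recommendations, as long as the mediator is honest.

Kazari, Kanellopoulos and Dán (2025) drop the assumption of honesty. Their adversary replaces the CE by a stationary distribution that costs a victim at least $\epsilon$ per round, and the victim monitors her utilities. They identify exponential tilts of the CE as the adversary's best choice. Against these, a generalized CUSUM rule keeps the loss logarithmic in the mean time between false alarms (MTBFA).

The adversary owes its free choice of distribution to the format of the messages. Suppose instead that a message becomes an action only after a trusted public source, such as a lottery, has published a random string. On its own, such a coin yields only mixtures of Nash equilibria, so it cannot replace the mediator. It may nevertheless restrict what a compromised mediator can do.

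In this paper we determine how far this restriction can go. We consider equilibria with rational probabilities and *faithful* protocols, which leave honest play and beliefs unchanged. Our contributions are the following.

- For one coin and pairwise connected support, we show that no protocol can prevent splices. We construct a protocol that prevents everything other than their mixtures, up to any prescribed error.
- For connected support, we show that a second coin leaves only mixtures of forks, again up to any prescribed error, and that further coins do not help.
- For connected support, we bound the minimax attack impact uniformly in the horizon. If it diverges as the false alarm probability vanishes, we find its leading constant. The adversary need not be stationary or cause a minimum loss per round.

We know of no earlier characterization of these attacks. Work on detection, including Ramtin, Nain and Towsley (2026) on covert changes and Gauthier, Bach and Jordan (2026) on departures from equilibrium, takes the observations as given. Protocols that remove the mediator require communication between the players (Bárány 1992; Dodis, Halevi and Rabin 2000; Geffner and Halpern 2023). For two players and a fixed coin, faithfulness is the security condition of secure non-interactive simulation, where the source is trusted (Khorasgani, Maji and Nguyen 2022; Agarwal et al. 2022). Our splicing attack iterates the conditional expectation identity that underlies that work.

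Confining an adversary to splitting the participants is an idea of Mazières and Shasha (2002) and Barak et al. (2005). Our two-coin protocol combines it with the isomorphism proof of Goldreich, Micali and Wigderson (1991), applied to distributed data (cf. Boneh et al. 2019). The one-coin construction is our main technical contribution. It borrows periodic approximation on trees from Bowen (2003) and the use of mod 2 homology covers from Arzhantseva, Guentner and Špakula (2012).

Section 2 gives background and Section 3 the model. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Background

### 2.1 Correlated Equilibrium

Consider a finite game with players $\mathcal N=\{1,\dots,N\}$, $N\ge2$, profiles $\mathcal A=\prod_i\mathcal A^i$ and utilities $u^i$. For a distribution $\pi$ on $\mathcal A$, let $\pi^i$ and $\pi^B$ be its marginals on a player $i$ and a set of players $B$. Let $\pi_{\min}$ be its least positive probability. The distribution is a CE if every $a^i$ with $\pi^i(a^i)>0$ is a best response to $\pi(\cdot\mid a^i)$. Distances $\|\cdot\|$ between distributions are in total variation.

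We call $\pi$ *connected* if any two profiles in its support are linked by a chain in the support whose consecutive members agree in some coordinate. We call it *pairwise connected* if $\pi^{\{i,j\}}$ is connected for all $i\ne j$. The second property implies the first, they coincide for $N=2$, and full support implies both. Both pass to the product $\pi^{\otimes H}$, by changing one factor at a time.

Conditioning a CE on a connected component gives another CE. Hence every extreme CE is connected, and it is rational if the utilities are.

**Lemma 1.** *Let $\pi$ be connected. If a distribution $q$ satisfies $q(\cdot\mid a^i)=\pi(\cdot\mid a^i)$ for all $i$ and all $a^i$ with $q^i(a^i)>0$, then $q=\pi$.*

*Proof.* The distribution $q$ vanishes outside the support of $\pi$. On the support, $q(a)/\pi(a)=q^i(a^i)/\pi^i(a^i)$ for every $i$, so this ratio is constant along chains. ∎

### 2.2 Stopping Variables

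We use two standard facts. By *Wald's identity*, if $X_1,X_2,\dots$ are i.i.d. and integrable and $T$ is a bounded stopping time for a filtration in which each $X_t$ is adapted and independent of the past, then $\mathbb E\sum_{t\le T}X_t=\mathbb E[X_1]\,\mathbb E[T]$. By *Ville's inequality*, a nonnegative supermartingale starting at 1 ever reaches level $x$ with probability at most $1/x$.

## 3 Problem Formulation

### 3.1 Attack and Defense Model

A *protocol* has finitely many stages. In each stage the mediator sends every player a private message from a prescribed finite set. Ill-formed messages are read as a default member of that set. A trusted source then publishes a *coin*, a finite-valued random variable independent of everything so far. The mediator may use private randomness and earlier coins.

After the last stage, each player applies a prescribed, possibly randomized, rule to her messages and the coins to obtain her action $a^i$. Her *view* $W^i$ consists of her messages, the coins and $a^i$. The players never communicate.

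The protocol is *faithful for $\pi$* if, with the honest mediator,

$$a\sim\pi\qquad\text{and}\qquad P(a^{-i}=\cdot\mid W^i)=\pi(\cdot\mid a^i)\quad\text{for all }i. \tag{1}$$

Thus following the rule is optimal whenever $\pi$ is a CE, even if its incentive constraints bind.

An *attack* is any other strategy for the mediator. The *attack set* of a protocol is the convex set of laws of $a$ that mediator strategies can produce. Direct recommendation is a faithful protocol with a trivial coin, and its attack set is the whole simplex.

### 3.2 Attacker-Defender Game

A CE $\pi$ is to be played for $H$ rounds. Player 1 is the victim. Write $U_t=u^1(a_t)$ and $u_\tau=\mathbb E_\tau[u^1]$.

**Defender's strategy.** The defender chooses a faithful protocol for $\pi^{\otimes H}$, which is run before play. She also chooses a possibly randomized stopping time $T\in\{0,\dots,H\}\cup\{\infty\}$. Her decision at time $t$ may use $W^1$ and $U_1,\dots,U_t$. With the honest mediator, $P(T\le H)$ must be at most $\alpha$.

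**Adversary's strategy.** Knowing these choices, the adversary selects any attack.

**Cost function.** The attack impact is the expected utility lost before detection. Its minimax value is

$$I^*(H,\alpha)=\inf_{\text{protocol},\,T}\ \sup_{\text{attack}}\ \mathbb E[S_{T\wedge H}],\qquad S_t=\sum_{r=1}^t(u_\pi-U_r).$$

## 4 Characterization of the Unavoidable Attacks

We first define the two families of attacks.

**Definition 1.** For a partition $\mathcal P$ of $\mathcal N$, the corresponding *fork* is $\bigotimes_{B\in\mathcal P}\pi^B$. The convex hull of the forks is $\mathrm{Fork}(\pi)$.

**Definition 2.** A *net* is a bipartite graph whose nodes are *draws* and *seats*. Each seat $v$ has a type $i(v)\in\mathcal N$, and each draw has exactly one neighbor of each type. A *pattern* is a finite net that is a tree. A *labeling* $\ell$ gives each seat $v$ an action $\ell(v)\in\mathcal A^{i(v)}$, and thereby gives each draw $w$ a profile $\ell(w)$.

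The *Markov $\pi$-labeling* of a pattern labels one seat from its marginal and proceeds outward, sampling each draw from $\pi$ conditioned on its already labeled seat. Whichever seat comes first, its law on its support is

$$P(\ell)=\prod_w\pi(\ell(w))\prod_v\pi^{i(v)}(\ell(v))^{1-\deg v}. \tag{2}$$

**Definition 3.** A *splice* is the law of $(\ell(v_1),\dots,\ell(v_N))$ in the Markov $\pi$-labeling of a pattern, where $v_i$ is any seat of type $i$. The closed convex hull of the splices is $\mathrm{Splice}(\pi)$.

For two players the forks are $\pi$ and $\pi^1\otimes\pi^2$. The splices are $\pi=\pi^{(1)},\pi^{(3)},\pi^{(5)},\dots$, where $\pi^{(k)}$ is the law of the endpoints of the $k$-step chain $a^1\to a^2\to a^1\to\dots\to a^2$ driven by the conditionals of $\pi$.

The idea is as follows. With one stage, the adversary can glue honest message profiles along a tree, and faithfulness forces the decoded actions to be glued in the same way. A second stage lets the mediator prove that its messages fit together. It can still show different proofs to different players, but the last coin then makes those players independent.

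### 4.1 The Defender's Strategy

**Proposition 1.** *Let $\pi$ be rational and pairwise connected, and let $\delta>0$. There is a faithful one-stage protocol under which every attack produces a law within $\delta$ of $\mathrm{Splice}(\pi)$.*

The difficulty is that (1) must hold exactly, while every tuple of messages must be controlled, including tuples that an honest mediator never sends. The message sets in our construction are finite but very large.

**Proposition 2.** *Let the probabilities of $\pi$ have common denominator $n$, and let $H\ge1$ and $\delta\in(0,1)$. There is a faithful two-stage protocol for $\pi^{\otimes H}$ under which every attack produces a law within $\delta$ of a mixture of the laws $\tau^{\otimes H}$, where $\tau$ ranges over the forks of $\pi$. Its messages and coins have length polynomial in $N$, $H$, $n$ and $\log(1/\delta)$.*

Here one partition applies to all rounds. The adversary can neither postpone a fork nor dilute it with honest rounds.

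### 4.2 Adversarial Strategy

Forks and splices have the same single-player marginals as $\pi$. We say that an attack *realizes* such a law $\tau$ if $W^1$ has its honest distribution and $P(a^{-1}=\cdot\mid W^1)=\tau(\cdot\mid a^1)$. In particular, $a\sim\tau$.

**Proposition 3.** *In a faithful one-stage protocol for $\pi$, every splice can be realized. If $\pi$ is connected, every fork can be realized in every faithful protocol for $\pi$.*

### 4.3 Main Results

Attack sets are polytopes, since the mediator has finitely many pure strategies. Propositions 1–3 therefore give our first theorem.

**Theorem 1.** *Let $\pi$ be rational and $\delta>0$.*

*(a) If $\pi$ is pairwise connected, the attack set of every faithful one-stage protocol contains $\mathrm{Splice}(\pi)$. For some such protocol it lies within $\delta$ of $\mathrm{Splice}(\pi)$.*

*(b) If $\pi$ is connected, the attack set of every faithful protocol contains $\mathrm{Fork}(\pi)$. For some faithful two-stage protocol it lies within $\delta$ of $\mathrm{Fork}(\pi)$.*

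For the second theorem, let $\bar\tau$ be the law of the victim's observation $Y=(a^1,u^1(a))$ under $\tau$, and put

$$\Delta_\tau=u_\pi-u_\tau,\qquad d_\tau=D_{KL}(\bar\tau\,\|\,\bar\pi),\qquad p_\tau=\bar\tau\{y:\bar\pi(y)=0\}.$$

Call $\tau$ *harmful* if $\Delta_\tau>0$, which implies $d_\tau>0$. Let $K$ be the number of forks. With maxima over harmful forks and $\max\emptyset=0$, define

$$\kappa=\max_{p_\tau=0}\frac{\Delta_\tau}{d_\tau},\qquad \kappa_0=\max_{p_\tau>0}\frac{\Delta_\tau}{p_\tau}.$$

**Theorem 2.** *Let $\pi$ be a rational connected CE.*

*(a) For every $H$ and every $\alpha\in(0,1)$,*

$$I^*(H,\alpha)\le\max\Big\{\kappa\log\frac{K}{\alpha\,\pi_{\min}},\ \kappa_0\Big\}.$$

*(b) If $\kappa>0$, then $I^*(H,\alpha)\sim\kappa\log(1/\alpha)$ as $\alpha\to0$ and $H/\log(1/\alpha)\to\infty$.*

*(c) If $\kappa=0$, then $I^*(H,0)\le\kappa_0$. If $N=2$ and $\tau=\pi^1\otimes\pi^2$ is harmful with $p_\tau>0$, then*

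$$I^*(H,0)=\frac{\Delta_\tau}{p_\tau}\big(1-(1-p_\tau)^H\big).$$

*Remark 1.* Take $\alpha=1/2$ and $H=\lceil2\gamma\rceil$. Under honest mediation $T\wedge H$ has mean at least $\gamma$, yet the bound in (a) does not depend on $\gamma$. In contrast, round-by-round direct recommendations allow impact $\Omega(\sqrt H)$ at fixed $\alpha<1$ whenever $U_t$ is not constant under $\pi$. A tilt with parameter $c/\sqrt H$ costs $\Theta(c/\sqrt H)$ per round and has total divergence $O(c^2)$, so for small $c$ this follows from Pinsker's inequality and Wald's identity.

### 4.4 Implementation of the Mechanism

Fix a deck of $n$ cards in which profile $a$ appears $n\pi(a)$ times, and take one copy for each round. Let $c(t,q)$ be the profile on card $q$ of copy $t$, with coordinates $c^i(t,q)$. Let $G$ be the group of permutations of $[H]\times[n]$ that preserve the first coordinate. Put $k=N+\lceil\log_2(1/\delta)\rceil$.

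**Algorithm 1: Two-stage protocol**

1. The mediator draws $\sigma_0,\dots,\sigma_k\in G$ independently and uniformly. It sends player $i$ the functions $C^i_j=c^i\circ\sigma_j$. Only functions of the form $c^i\circ\sigma$ with $\sigma\in G$ are well formed.
2. The first coin is a uniform $e\in\{0,1\}^k$.
3. The mediator sends every player $\rho=(\rho_1,\dots,\rho_k)\in G^k$, where $\rho_j=\sigma_j$ if $e_j=0$ and $\rho_j=\sigma_0^{-1}\sigma_j$ if $e_j=1$.
4. Player $i$ *accepts* if $C^i_j=c^i\circ\rho_j$ whenever $e_j=0$, and $C^i_j=C^i_0\circ\rho_j$ whenever $e_j=1$. Her *key* is the $\rho$ she received if she accepts, and her own name otherwise.
5. The second coin is a random function $h$ from keys to $[n]^H$ whose values are uniform and $N$-wise independent.
6. If $h$ maps her key to $(q_1,\dots,q_H)$, player $i$ plays $C^i_0(t,q_t)$ in round $t$.

For detection, let $\Lambda^\tau_t=\prod_{r\le t}\bar\tau(Y_r)/\bar\pi(Y_r)$. The victim stops at the first $t$ such that

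$$\bar\pi(Y_t)=0\qquad\text{or}\qquad\Lambda^\tau_t\ge K/\alpha\ \text{ for some harmful fork }\tau\text{ with }p_\tau=0. \tag{3}$$

## 5 Examples

### 5.1 The Extended Game of Chicken

The toy example of Kazari, Kanellopoulos and Dán (2025) is the symmetric game with actions $A,B,C$ and

$$u^1=\begin{pmatrix}0&6&9\\1&5&4\\3&2&7\end{pmatrix},\qquad \pi=\frac1{36}\begin{pmatrix}0&1&12\\1&1&0\\12&0&9\end{pmatrix},\qquad u_\pi=\frac{73}{12}.$$

The support is connected. Every tilt $\pi(a)e^{-\theta u^1(a)}$ with $\theta>0$ increases the weight of row $B$ relative to row $A$, so none of the tilted laws lies in $\mathrm{Splice}(\pi)$.

It is not enough to deal a shuffled 36-card deck and let the coin pick a card. The adversary could replace the cards $AC,CA,BB$ by $AB,CC,BA$. This keeps both marginals, stays inside the support, and costs the victim $1/12$ per round.

Both marginals of $\pi$ are $(13,2,21)/36$. The fork $\tau=\pi^1\otimes\pi^2$ has $u_\tau=6817/1296$, so $\Delta_\tau=1067/1296$. The utilities $0,2,4$ are impossible under $\pi$, and $p_\tau=(169+42+42)/1296=253/1296$. Theorem 2(c) gives

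$$I^*(H,0)=\frac{97}{23}\Big(1-\Big(\frac{1043}{1296}\Big)^H\Big)<4.22 .$$

For direct recommendations, those authors report an impact of about 250 at $\epsilon=0.5$ and an MTBFA of $5\times10^4$. With two coins and advance delivery, the impact of every attack is below 4.22 and there are no false alarms.

### 5.2 The Value of the Second Coin

Let $\pi$ be a rational full-support CE of a $2\times2$ game in which $\tau=\pi^1\otimes\pi^2$ is harmful. One example has payoff 1 for matching and 0 otherwise, with uniform marginals and matching probability $3/4$.

Write $\pi=\tau\cdot(1+\varrho f_1f_2)$, where $f_i$ is the standardized action of player $i$ and $0<|\varrho|<1$. Then

$$\pi^{(3)}=\tau\cdot(1+\varrho^3f_1f_2)=\varrho^2\pi+(1-\varrho^2)\tau.$$

This splice has loss $(1-\varrho^2)\Delta_\tau$. By strict convexity, its divergence is less than $(1-\varrho^2)d_\tau$. Its $H$-th power is a splice of $\pi^{\otimes H}$. By Proposition 3 and Lemma 4 of the Appendix, one-stage protocols therefore have a leading constant strictly larger than $\kappa$.

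## 6 Conclusion

We considered a compromised mediator whose messages are decoded with trusted public coins. For rational equilibria and faithful protocols, one coin leaves the mixtures of splices when the support is pairwise connected, and two coins leave the mixtures of forks when it is connected. The second result makes the attack impact bounded in the horizon. We have not treated irrational equilibria, one-stage protocols without pairwise connectedness, or protocols that change beliefs while preserving obedience. Whether the one-stage protocol can be made efficient also remains open.

# Appendix

## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1

The messages will be seats of a finite net, and the coin will label the net. We first make nearby seats behave as in a Markov labeling. We then make distant seats nearly independent, by switching between several labelings at draws where they all agree.

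**Lemma 2.** *Let $\pi$ be pairwise connected.*

*(a) Let $\mathcal P$ be a partition of $\mathcal N$. For each block $B$, let $\tau_B$ be the joint law of some seats, one of each type in $B$, in the Markov $\pi$-labeling of a pattern. Then $\bigotimes_B\tau_B\in\mathrm{Splice}(\pi)$.*

*(b) For every $m\ge1$ and $\eta>0$ there is an $L$ with the following property. Given $m$ independent Markov $\pi$-labelings of a pattern, any fixed path with $L$ edges contains, with probability at least $1-\eta$, a draw whose $m$ profiles coincide.*

*Proof.* The profiles of successive draws on a path form a Markov chain. Crossing a seat of type $i$ has transition operator $P_i=\mathbb E_\pi[\,\cdot\mid a^i]$, an orthogonal projection in $L^2(\pi)$. Successive seats on a path have different types.

If $i\ne j$ and $\|P_iP_jf\|_2=\|f\|_2$, then $f=P_jf=P_if$, so $f$ is constant by pairwise connectedness. Hence on mean-zero functions all these products $P_iP_j$ have norm at most some $\lambda\in(0,1)$. Since $P_i^2=P_i$, a product along $s\ge1$ seats has norm at most $\lambda^{s-1}$. For draws $w,w'$ separated by $s$ seats, this gives

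$$\big|P(\ell(w')=a'\mid\ell(w)=a)-\pi(a')\big|\le\lambda^{s-1}\pi_{\min}^{-1/2}. \tag{4}$$

For (a), join two of the patterns by a long path, adding the missing seats of the new draws as leaves. By the Markov property and (4), the joint law of the two labelings tends to the product of their Markov laws as the path grows. Repeat for the remaining blocks and use that $\mathrm{Splice}(\pi)$ is closed.

For (b), fix $a^*$ in the support and choose $s$ so that the bound in (4) is at most $\pi(a^*)/2$. Inspect every $s$-th draw of the path. Given the earlier inspections, each shows $a^*$ in all $m$ labelings with probability at least $(\pi(a^*)/2)^m$. Take $L$ large. ∎

Call a labeling *balanced for $\xi$* if, at every seat $v$, the profiles of the adjacent draws have empirical distribution exactly $\xi(\cdot\mid a^{i(v)}=\ell(v))$.

**Lemma 3.** *Let $\xi$ be a rational distribution on a product of $N$ finite sets, let $R\ge1$ be an integer, and let $\eta>0$. There are a finite connected net $X$ of girth greater than $R$ and a random labeling of $X$ that is always balanced for $\xi$. On every pattern contained in $X$ with at most $R$ draws, its law is within $\eta$ of the Markov $\xi$-labeling.*

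*Proof.* Choose $D\ge2$ so that all numbers $D\xi(a\mid a^i)$ are integers. Take a deck of $M$ cards, of which $M\xi(a)$ show profile $a$, with all $M\xi(a)$ multiples of $D$. An *$i$-hand* is a set of $D$ cards with empirical distribution $\xi(\cdot\mid a^i)$ for some $a^i$. For each $i$ the deck can be partitioned into $i$-hands. Independently for each $i$, let $\phi_i$ be uniform among the permutations of the deck whose cycles are all $i$-hands.

The group $\Gamma=\langle g_1,\dots,g_N\mid g_i^D=1\rangle$ acts on the deck from the right, with $g_i$ acting as $\phi_i$. Consider the infinite net whose draws are the elements of $\Gamma$ and whose seats of type $i$ are the cosets $g\langle g_i\rangle$, with adjacency given by membership. It is a tree, by the normal form for free products.

Pick a uniform card $\zeta$ and give draw $g$ the profile on card $\zeta g$. The draws around a seat of type $i$ carry one cycle of $\phi_i$, so this defines a balanced labeling. Its law is invariant under left translation, because $\zeta g$ is uniform given the $\phi_i$.

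Fix a pattern in this tree with at most $R$ draws. We may assume that it contains the identity draw, after translating it and, if it is a single seat, adding one draw. Explore it outward, exposing at each seat the entire cycle of cards around that seat.

Suppose no card has yet appeared at two different draws. Then the card through which we enter a new seat of type $i$ lies in no exposed cycle of $\phi_i$. By symmetry, its cycle is uniform among the admissible cycles that avoid the exposed cycles of $\phi_i$. The other $D-1$ profiles are therefore a uniform ordering of the rest of the hand. The new cards avoid all earlier cards with probability $1-O(1/M)$, for fixed $\xi,D,R$.

At most $R$ of these $D-1$ positions belong to the pattern. Comparing sampling with and without replacement, their profiles are within $R^2/D$ of independent samples from $\xi(\cdot\mid a^i)$. There are at most $NR$ seats, so the total error is at most $NR^3/D+O(1/M)$. Choose $D$, and then $M$, to make this at most $\eta$.

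Finally, only finitely many actions of $\Gamma$ occur, and a free product of finite groups is residually finite. Hence some finite-index normal subgroup $\Gamma_0$ acts trivially in all of them and contains no nontrivial product of at most $R$ powers of generators. The quotient $X$ of the tree by $\Gamma_0$ is a finite connected net of girth greater than $R$, covered by the tree. The labeling descends to $X$, and every pattern in $X$ lifts to the tree. ∎

**The protocol.** Put $\eta=\delta/(N^2+2N)$. Choose $m$ with $\sqrt{|\mathcal A|/m}\le\eta$, take $L$ from Lemma 2(b), and put $R=N^3L$. Apply Lemma 3 to $\xi=\pi^{\otimes m}$.

The resulting labeling $\ell$ of $X$ consists of $m$ *layers* $\ell_j$, $j\in\mathbb Z_m$, each balanced for $\pi$. Call a draw a *junction* if it has the same profile in all layers. Let $J$ be the random set of edges incident to junctions.

Add sets modulo 2. For a set $z$ of edges, let $\partial z$ be the set of nodes of odd degree in $z$. Fix a node $o$ of $X$. Let $\tilde X$ have as nodes the pairs $(x,z)$ with $\partial z=\{o\}+\{x\}$. For each edge $xx'$ of $X$, join $(x,z)$ to $(x',z+\{xx'\})$. Then $\tilde X$ is a finite net covering $X$.

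The mediator picks a uniform draw of $\tilde X$ and sends player $i$ its seat of type $i$. The coin is $(\ell,h)$, where $h$ is an independent uniformly random function from sets of edges to $\mathbb Z_m$. A player holding the seat $(v,z)$ plays

$$\ell_{h(z\cap J)}(v). \tag{5}$$

**Faithfulness.** Condition on the coin and on a player's seat $(v,z)$, and put $j=h(z\cap J)$. The mediator's draw lies over a uniformly random neighbor $w$ of $v$. The other players hold the seats $(v',z+\{vw,wv'\})$, where $v'$ ranges over the other neighbors of $w$.

If $w$ is not a junction, these players also use layer $j$. If $w$ is a junction, the layer they use makes no difference. In both cases the profile played is $\ell_j(w)$. Since $\ell_j$ is balanced, the conditional identity in (1) holds. Lemma 1 then gives $a\sim\pi$.

**Grouping the players under an attack.** By convexity, it suffices to treat fixed messages $(v_i,z_i)$, $i\in\mathcal N$. For $i\ne i'$ we have $\partial(z_i+z_{i'})=\{v_i,v_{i'}\}$. An acyclic edge set with exactly two odd nodes is a path. So $z_i+z_{i'}$ either is a path from $v_i$ to $v_{i'}$ or contains a cycle longer than $R$.

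Link $i$ and $i'$ if $|z_i+z_{i'}|<L$, and let $\mathcal P$ be the partition into connected components. If $i,i'$ are in the same block, then $|z_i+z_{i'}|<NL$ by the triangle inequality, so this set is a path. If they are in different blocks, $z_i+z_{i'}$ contains a path with $L$ edges.

**Different blocks.** Such a path, together with all seats of its draws, is a connected subgraph with at most $NL\le R$ edges. It is therefore a pattern in $X$. By Lemmas 2(b) and 3, the path contains a junction with probability at least $1-2\eta$, and then $z_i\cap J\ne z_{i'}\cap J$. Hence, with probability at least $1-N^2\eta$ over $\ell$, players in different blocks evaluate $h$ at different arguments.

Introduce independent uniform variables $r_B\in\mathbb Z_m$, and define

$$\hat a^i=\ell_{h(z_i\cap J)+r_B}(v_i),\qquad i\in B\in\mathcal P.$$

For every $\ell$ in the event above, $\hat a$ and $a$ have the same conditional law. Their laws thus differ by at most $N^2\eta$.

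**One block.** Fix $B$ and $i_0\in B$. Let $\mathcal T_B$ consist of $v_{i_0}$, the paths $z_{i_0}+z_i$ for $i\in B$, and all seats and edges of their draws. It is connected and has at most $N^3L=R$ edges, so it is a pattern. Let $\tau_B$ be the law of the labels of $(v_i)_{i\in B}$ in its Markov $\pi$-labeling.

For a seat $v$ of $\mathcal T_B$, let $z(v)$ be $z_{i_0}$ plus the path in $\mathcal T_B$ from $v_{i_0}$ to $v$. Then $z(v_i)=z_i$. Define

$$\hat\ell_j(v)=\ell_{j+h(z(v)\cap J)}(v).$$

Two seats have the same $z(v)\cap J$ exactly when the path between them contains no junction. Given $\ell$, we therefore obtain $\hat\ell$ from the restriction of $\ell$ to $\mathcal T_B$ by the following operation: delete the junctions, and rotate the layers by an independent uniform amount on each remaining component.

This operation preserves the Markov $\xi$-law. To see this, fix the set of junctions and the rotations. The labels at a junction are unchanged, and every other draw is rotated as a whole. The map is thus a bijection on the labelings with that set of junctions. It preserves every factor of (2), because $\xi$ and its marginals are invariant under rotation of the layers.

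By Lemma 3, $\hat\ell$ is consequently within $\eta$ of $m$ independent Markov $\pi$-labelings of $\mathcal T_B$. Let $\hat\tau_B$ be the empirical distribution of $(\hat\ell_j(v_i))_{i\in B}$ over $j\in\mathbb Z_m$. For $m$ independent samples on at most $|\mathcal A|$ points, Cauchy–Schwarz bounds the expected empirical error by $\sqrt{|\mathcal A|/m}$. Hence

$$\mathbb E\|\hat\tau_B-\tau_B\|\le2\eta.$$

**Combining the blocks.** Given $(\ell,h)$, the law of $\hat a$ is $\bigotimes_B\hat\tau_B$. The law of $a$ is therefore within $(N^2+2N)\eta=\delta$ of $\bigotimes_B\tau_B$, which belongs to $\mathrm{Splice}(\pi)$ by Lemma 2(a). ∎

### A.2 Proof of Proposition 2

We analyze Algorithm 1. With the honest mediator, everyone accepts the same $\rho$ and uses the same positions $q_t$, so play has law $\pi^{\otimes H}$. The triple $(e,\rho,h)$ is independent of $\sigma_0$, and $W^i$ is determined by this triple and $C_0^i$. Given these data, the cards $\sigma_0(t,q_t)$ are independent over $t$. Each is uniform among the cards of its copy whose $i$-th coordinate is $a^i_t$. This proves (1).

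Now consider an attack and fix its first messages. Call a set $B$ of players *bad* if no single $\sigma\in G$ satisfies $C_0^i=c^i\circ\sigma$ for all $i\in B$. Singletons are not bad, since messages are well formed.

Suppose that for some $j$ the challenges $e_j=0$ and $e_j=1$ have answers $\rho_j$ and $\rho'_j$ that satisfy all of $B$. Then $C_0^i=c^i\circ\rho_j(\rho_j')^{-1}$ for all $i\in B$, so $B$ is not bad. For a bad $B$, at most one vector $e$ therefore admits a message that all of $B$ accepts. Except with probability $2^{N-k}\le\delta$, no bad set accepts a common message.

On this event, partition the players by their keys. No block is bad. The keys are fixed before $h$ is drawn, so different blocks receive independent uniform positions. Each block $B$ then plays $(\pi^B)^{\otimes H}$, independently of the others. This is the $H$-th power of a fork.

It remains to bound the length of $h$. Encode the keys as bit strings of a common polynomial length $s$. For each round and each prime factor $p$ of $n$, counted with multiplicity, take an independent uniform polynomial of degree less than $N$ over $\mathbb F_{p^s}$. Evaluate it at the key and keep one $\mathbb F_p$-coordinate. These coordinates give exactly uniform, $N$-wise independent values in $[n]^H$, with a description of polynomial length. ∎

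### A.3 Proof of Proposition 3

**Splices.** Let $\mu$ be the law of the honest message profile. Fix a pattern with seats $v_1,\dots,v_N$ as in Definition 3. The adversary samples its Markov $\mu$-labeling $(s_v)$ and sends $s_{v_i}$ to player $i$. The view $W^1$ has its honest law.

For the analysis, give every seat $v$ an action $a_v$ by applying the rule of player $i(v)$ to $s_v$ and the coin $\omega$, with independent private randomness. Generate $\omega$ first, and then the messages and actions outward from $v_1$.

When a draw is attached at a seat $v$, its new messages have law $\mu(\cdot\mid s_v)$ given everything generated so far. This is also the law of the other messages in an honest run, given the view $(s_v,\omega,a_v)$. By (1), the new actions have conditional law $\pi(\cdot\mid a_v)$. Given $W^1$, the actions thus form the Markov $\pi$-labeling started from $a^1$, as required.

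**Forks.** The coins belong to every view. By (1) and Lemma 1, honest play has law $\pi$ conditionally on all the coins.

The adversary runs an independent copy of the honest mediator for each block, feeds the same coins to all copies, and gives each player the messages from the copy of her block. Given the coins, these runs are independent. The actions of the blocks not containing player 1 therefore have the product of the laws $\pi^B$, independently of the coins and of her run. Applying (1) to her run completes the proof. ∎

### A.4 Proof of Theorem 2

Let $b=\max u^1-\min u^1$.

**Upper bounds.** Use Algorithm 1 and the rule (3). Under honest mediation the first condition in (3) never occurs, and each $\Lambda^\tau$ used is a nonnegative martingale. By Ville's inequality and a union bound, the false alarm probability is at most $\alpha$. If $\kappa=0$, the second condition is absent and this probability is zero.

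Let $\tau$ be a fork. Under $\tau^{\otimes H}$, Wald's identity gives $\mathbb E[S_{T\wedge H}]=\Delta_\tau\mathbb E[T\wedge H]$, which is nonpositive unless $\tau$ is harmful. If $p_\tau>0$, then

$$\mathbb E[T\wedge H]\le\frac{1-(1-p_\tau)^H}{p_\tau}.$$

If $\tau$ is harmful and $p_\tau=0$, each increment of $\log\Lambda^\tau$ is at most $\log(1/\pi_{\min})$, so

$$d_\tau\,\mathbb E[T\wedge H]=\mathbb E\log\Lambda^\tau_{T\wedge H}\le\log\frac K{\alpha\,\pi_{\min}}.$$

The variable $S_{T\wedge H}$ is a function of the play and lies in an interval of length $bH$. By Proposition 2, the impact of any attack exceeds the largest impact of these product laws by at most $\delta bH$. Letting $\delta\to0$ proves (a) and the upper bounds in (b) and (c).

**Lower bounds.** The next lemma uses the standard change-of-measure argument (cf. Lai 1998).

**Lemma 4.** *Let $\tau$ be a harmful fork or splice with $d_\tau<\infty$. Suppose an attack realizes $\tau^{\otimes H}$ in a faithful protocol for $\pi^{\otimes H}$. Against every detector with false alarm probability at most $\alpha$, its impact is at least $(\Delta_\tau/d_\tau-o(1))\log(1/\alpha)$ as $\alpha\to0$ and $H/\log(1/\alpha)\to\infty$. The error term is uniform over protocols and detectors.*

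*Proof.* Write $P_1$ for the law under the attack. The view $W^1$ has its honest law and $\tau^1=\pi^1$. Hence the likelihood ratio of $(W^1,Y_1,\dots,Y_t)$ against honest mediation is $\Lambda_t^\tau$.

Fix $\eta\in(0,1/2)$ and put $t_0=\lfloor(1-2\eta)\log(1/\alpha)/d_\tau\rfloor$, which is eventually at most $H$. By the law of large numbers,

$$P_1(T\le t_0)\le\alpha\cdot\alpha^{-(1-\eta)}+P_1\big(\Lambda^\tau_{t_0}>\alpha^{-(1-\eta)}\big)\to0.$$

On every sample path,

$$S_{T\wedge H}\ge\min_{t_0\le t\le H}S_t-b\,t_0\,\mathbb I\{T\le t_0\}.$$

Under $P_1$, $S_t$ is a random walk with bounded steps and drift $\Delta_\tau>0$. The all-time minimum of such a walk has finite mean, by Hoeffding's inequality. Taking expectations gives an impact of at least $\Delta_\tau t_0-O(1)-o(t_0)$. Now let $\eta\to0$. ∎

If $\tau$ is a fork of $\pi$, then $\tau^{\otimes H}$ is a fork of the connected law $\pi^{\otimes H}$. By Proposition 3 it can be realized in every faithful protocol. Applying Lemma 4 to a fork attaining $\kappa$ completes (b).

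For the equality in (c), realize $\tau^{\otimes H}$ with $\tau=\pi^1\otimes\pi^2$. Let $T_0$ be the first time at which $\bar\pi(Y_t)=0$. On $\{t<T_0\}$, the likelihood ratio of the victim's data up to time $t$ is finite. A detector without false alarms therefore satisfies $T\wedge H\ge T_0\wedge H$ almost surely under the attack.

Given $W^1$, the actions of player 2 are i.i.d. with law $\pi^2$. Since $\pi$ is a CE, no fixed action of player 1 earns more than $u_\pi$ against $\pi^2$. Thus $S_t$ is a submartingale in the victim's filtration. Optional stopping and Wald's identity give

$$\mathbb E[S_{T\wedge H}]\ge\mathbb E[S_{T_0\wedge H}]=\frac{\Delta_\tau}{p_\tau}\big(1-(1-p_\tau)^H\big),$$

which matches the upper bound. ∎
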